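# On the cost of sampling from data with duplicate records: a dimension and a trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random record of a dataset with duplicates is not a random entity. Heidari, Kushagra and Ilyas gave three assumptions under which this bias can be removed, and asked for other assumptions and for tight bounds. We answer both questions for every assumption that restricts which attributes and frequencies can occur together, when frequencies are bounded. Each such assumption has a combinatorial dimension $d$ at each accuracy $\epsilon$. Apart from very small $d$ and finitely many critical accuracies, sampling an $\epsilon$-uniform entity from $n$ records takes $\Theta(\min\{\sqrt{dn},n\})$ reads. For a fixed assumption the cost is $\Theta(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$, and we determine the two transition points exactly. For unbounded frequencies that follow a model of pseudo-dimension $d$, we determine the cost up to a universal constant in the main range of the parameters. All lower bounds hold against adaptive algorithms that output only one entity.

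## 1 Introduction

A dataset merged from several sources lists some entities many times and others once. Statistics computed from random records are then biased toward the repeated entities. Removing all duplicates means reading the whole dataset, although an analyst often needs only a small clean sample.

Heidari, Kushagra and Ilyas [1] proposed to produce such a sample directly. They estimate frequencies and then apply rejection sampling, assuming that the data is balanced, is partitioned into suitable blocks, or follows a Gaussian mixture. They end by asking for other assumptions and for lower bounds. We study the general form of their questions.

> *Under which assumptions can one sample nearly uniformly from the entities of a dataset without reading most of it, and how many records must be read?*

Earlier work answers neighbouring questions. Sample-and-Clean [2] needs the frequencies of the sampled records, and streaming methods [3] read everything. Counting entities to additive error $\epsilon n$ takes $\Theta(n/\log n)$ samples [4, 5, 6]. With a constant-factor predictor of frequencies it takes $n^{1-\Theta(1/\log(1/\epsilon))}$ [7]. Capture–recapture methods fit capture probabilities to covariates in order to estimate a population size [8, 9]. Uniformity on an unknown support can be tested from collisions [10], and sampling correctors [11] repair distributions that are already close to a target property. We know of no earlier characterization of the cost of sampling entities.

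A special case of our results shows why assumptions are needed.

**Observation.** *Suppose we know only that each entity has at most $D$ records. One random record gives an entity within total variation distance $\frac{\sqrt D-1}{\sqrt D+1}$ of uniform. Every smaller constant error requires $\Omega(n)$ reads.*

Section 3 shows that a single dimension determines the cost under every assumption. Section 4 shows that only three growth rates occur. This contrasts with counting, where the exponent in [7] moves with $\epsilon$. Section 5 removes the bound on frequencies and covers the Gaussian prior of [1].

| Setting | Records read | Reference |
|---|---|---|
| Every entity has probability at least $\eta$ | $\tilde O(1/(\eta\epsilon)^2)$ | [1] |
| Gaussian mixture with least density $\tau$, other parameters fixed | $\tilde O(1/(\tau\epsilon)^2)$ | [1] |
| Any assumption, bounded frequencies | $\Theta(\sqrt{dn})$ | Thm. 1 |
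| The same, as $n\to\infty$ | $\Theta(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$ | Thm. 2 |
| Pseudo-dimension $d$, $K$ entities, probabilities at least $\eta$ | $\Theta(\sqrt{d/K}/(\eta\epsilon))$ | Thms. 3, 4 |

*Table 1: Overview. The theorems give the ranges of the parameters.*

Several tools in the proofs are borrowed:

- one-inclusion prediction [12] and its extension to partial concept classes [13], which was recently used for learning at the optimal scale [14];
- running a learner on all labelings of an unlabeled sample [15];
- multicalibration by boosting [16];
- estimation from pairwise tests [17];
- Poissonized hard instances with matching moments [4].

The main new steps are an inequality showing that a calibrated rejection rule attains the exact optimal error (Lemma 5), a lower bound at that same error, and a test statistic whose guarantee does not depend on the largest frequency.

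## 2 Preliminaries and solution overview

A dataset $X$ is an array of records, and $E$ is its set of entities. Entity $e$ has $f_e\ge1$ records, and $prob(e)=f_e/|X|$. These records share an *attribute* $z_e$ from an arbitrary set $Z$. Different entities may have the same attribute. The *type* of $e$ is $(z_e,f_e)$. We write $\mathcal T_X$ for the uniform distribution on $E$.

A *sampler* knows $|X|$ and reads positions adaptively. It sees the attributes of the records it reads, and which of those records belong to the same entity. It outputs one of them. Its *error* is the total variation distance between the law of the output entity and $\mathcal T_X$. We count reads and do not restrict computation.

Our main samplers follow the two-stage scheme of [1].

> **Algorithm 1: Two-stage sampling**
> 1. Read some records and compute an acceptance rule $Z\to(0,1]$.
> 2. Draw uniformly random records, accepting each with the probability assigned to its attribute. Output the first accepted record.

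Let $\mathcal P$ be the law of the output entity given the first stage. Repeating the second stage gives independent samples from $\mathcal P$.

**Case 1: Bounded frequencies.** Fix $D\ge2$ and write $[D]=\{1,\dots,D\}$.

**Definition 1 (Assumption).** An *assumption* is a family $\mathcal A$ of finite subsets of $Z\times[D]$ that is closed under taking subsets. A dataset *obeys* $\mathcal A$ if its set of types is in $\mathcal A$. Let $m_{\mathcal A}(n,\epsilon)$ be the least $m$ such that some sampler making at most $m$ reads has error at most $\epsilon$ on all datasets with at most $n$ records that obey $\mathcal A$.

This covers every condition on types that survives deleting an entity and adding a new entity of a type already present. Attributes need not determine frequencies.

Call $f\in[D]^k$ *admissible* for a sequence $z_1,\dots,z_k$ if $\{(z_i,f_i):i\le k\}\in\mathcal A$. Repetitions in the sequence are allowed.

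**Definition 2 (Duplication dimension).** For $a<b$ in $[D]$, let $d_{ab}$ be the supremum of the lengths $k$ of sequences for which every $f\in\{a,b\}^k$ is admissible. Put
$$\epsilon_{ab}=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad d_{\mathcal A}(\epsilon)=\max\{d_{ab}:\epsilon_{ab}>\epsilon\}.$$
An empty maximum is $0$. The numbers $\epsilon_{ab}$ are called *critical*.

If $\{(z,a),(z,b)\}\in\mathcal A$, then repeating $z$ shows that $d_{ab}=\infty$.

**Case 2: A model for unbounded frequencies.** Let $\mathcal F$ be a class of positive functions on $Z$, closed under multiplication by positive constants. Its *pseudo-dimension* is the VC-dimension of the sets $\{(z,t):F(z)>t\}$, $F\in\mathcal F$.

**Definition 3.** $X$ has the *$(\mathcal F,\xi)$ property* if some $F\in\mathcal F$ satisfies $|prob(e)-F(z_e)|\le\xi F(z_e)$ for all $e\in E$. It is *$\eta$-balanced* if $prob(e)\ge\eta$ for all $e\in E$.

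Both notions come from [1], where $\mathcal F$ consists of Gaussian mixtures. Every dataset is $1/|X|$-balanced.

## 3 Sampling under an arbitrary assumption

**Theorem 1.** *Fix $D$ and a non-critical $\epsilon\in(0,1)$. There are $c,C>0$, depending only on $D$ and $\epsilon$, such that the following holds for every assumption $\mathcal A$ and every $n$. With $d=\min\{d_{\mathcal A}(\epsilon),n\}$,*
$$m_{\mathcal A}(n,\epsilon)\le C\sqrt{(d+1)n},\qquad\text{and}\qquad m_{\mathcal A}(n,\epsilon)\ge c\sqrt{dn}\quad\text{if } d\ge C.$$

Both bounds use the dimension at the same accuracy $\epsilon$.

For the upper bound, let $R$ be the largest ratio $b/a$, with $a\le b$ in $[D]$, for which $\epsilon_R:=\frac{\sqrt R-1}{\sqrt R+1}<\epsilon$. We first build $e^{O(d)}$ maps $h:Z\to[D]$. For one of them, almost all frequencies lie in the window $[h(z),Rh(z)]$.

We do not try to identify that map. Instead, we use pairs of duplicates to find one frequency estimate $\mu$ that is calibrated with respect to all the maps. Lemma 5 shows that calibration alone gives error $\epsilon_R$, even when $\mu$ is far from the centre of the window.

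Below, $\alpha$ is the reciprocal of a large integer, $G=\{1,1+\alpha,\dots,D\}$, and $q=C_1\sqrt{(d+1)/|X|}$.

> **Algorithm 2: Calibrated frequency estimates**
> 1. Build the set $\mathcal H$ of maps given by Lemma 6. Set $\mu\equiv1$.
> 2. Repeat at most $D^2/\alpha^2$ times:
>    - Read each record independently with probability $q$. Let $N_e$ count the records of $e$ read in this round.
>    - For each $h\in\mathcal H$ and $\psi:[D]\times G\to\{\pm1\}$, put $\varphi(z)=\psi(h(z),\mu(z))$ and compute
>    $$S(\varphi)=\frac1{|X|}\sum_e\varphi(z_e)\left(\frac{N_e(N_e-1)}{q^2}+(1-\mu(z_e))\frac{N_e}{q}\right).$$
>    - If some $S(\varphi)>2\alpha$, replace $\mu$ by $\mu+\alpha\varphi$, clipped to $[1,D]$. Otherwise leave the loop.
> 3. Return the acceptance rule $1/\mu$.

Two examples illustrate the theorem, for large $s,p\le n$.

- Suppose there are $s$ strata, and frequencies within a stratum differ by a factor of at most $2$. Then $d_{ab}=\infty$ for $b\le2a$, and $d_{ab}=s$ otherwise. The cost is $\Theta(n)$ below $\epsilon_{12}=3-2\sqrt2$, and $\Theta(\sqrt{sn})$ between $\epsilon_{12}$ and $\epsilon_{1D}$.
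- Suppose the entities in an unknown halfspace of $\mathbb R^p$ appear twice, and all others appear once. The cost is $\Theta(\sqrt{pn})$ for each $\epsilon<\epsilon_{12}$.

## 4 The three possible costs

For $f\in[D]^k$, let $p_f$ be the probability vector proportional to $(1/f_1,\dots,1/f_k)$. Define
$$\epsilon_{\rm lin}=\max\{\epsilon_{ab}:d_{ab}=\infty\},\qquad \epsilon_{\rm const}=\sup_{k,\ z_1,\dots,z_k}\ \min_{Q}\ \max_{f\text{ admissible}}d_{TV}(Q,p_f),$$
where $Q$ ranges over distributions on $[k]$.

**Theorem 2.** *For every assumption $\mathcal A$ and fixed $\epsilon\in(0,1)$, as $n\to\infty$,*
$$m_{\mathcal A}(n,\epsilon)=\begin{cases}\Theta(1)&\text{if }\epsilon>\epsilon_{\rm const},\\ \Theta(\sqrt n)&\text{if }\epsilon_{\rm lin}<\epsilon<\epsilon_{\rm const},\\ \Theta(n)&\text{if }\epsilon<\epsilon_{\rm lin}.\end{cases}$$

Thus, if $o(n)$ reads achieve error $\epsilon$, then $O(\sqrt n)$ reads achieve every larger error. A random sample of that size almost never contains three records of one entity. So in the sublinear regime, higher-order collisions do not improve the limiting worst-case error.

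## 5 Sampling under a model of the frequencies

When frequencies are unbounded, a few heavy entities may account for nearly all collisions. The next algorithm weights its tests so that these entities do not hide errors on the light ones.

> **Algorithm 3: Frequency estimates under a model**
> 1. Put $\lambda=m\eta/2$ and $\mathcal G=\{\max(F,\lambda):F\in\mathcal F\}$.
> 2. Draw two independent samples with replacement, each of size $\mathrm{Poisson}(m)$. Let $N_e,N'_e$ be their counts.
> 3. For $u,v\in\mathcal G$, write $u_e=u(z_e)$ and define
> $$T(u,v)=\sum_e\operatorname{sgn}(u_e-v_e)\,\frac{N_e\big(N'_e-(u_e+v_e)/2\big)}{u_ev_e}.$$
> 4. Choose $\hat h\in\mathcal G$ minimizing $\sup_{u\in\mathcal G}T(u,\hat h)$ to within $\epsilon K/60$. Return the acceptance rule $\lambda/\hat h$.

**Theorem 3.** *Let $\mathcal F$ have pseudo-dimension at most $d$, where $d\ge1$. Let $X$ be $\eta$-balanced, have at least $K$ entities, and have the $(\mathcal F,\xi)$ property with $\xi\le1/4$. For $\epsilon\in(0,1)$ and a universal constant $C$, take*
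$$m=\frac C\eta\left(\frac1\epsilon\sqrt{\frac dK}+\frac d{\epsilon^2K}\right).$$
*Then Algorithm 3 gives $\mathbb E\,d_{TV}(\mathcal P,\mathcal T_X)\le\epsilon+81\xi$. Truncating it gives a sampler with error $O(\epsilon+\xi)$ that always makes $O(m)$ reads.*

Take $\eta=1/|X|$ and $d\le\epsilon^2K$. Then it suffices to read a fraction $O(\sqrt{d/K}/\epsilon)$ of the dataset, however skewed the frequencies are. The bound is optimal in $d$, $K$, $\eta$ and $\epsilon$ together.

**Theorem 4.** *There are universal $c,C>0$ with the following property. Let $\epsilon\le1/50$, $K\ge2$, $C\log K\le d\le\epsilon^2K$ and $\eta\le1/(4K)$. For some class $\mathcal F$ of pseudo-dimension at most $d$, every sampler with error at most $\epsilon$ on the datasets of Theorem 3 with $\xi=0$ needs $c\sqrt{d/K}/(\epsilon\eta)$ reads.*

**The Gaussian prior.** Multiples of mixtures of $k$ spherical Gaussians in $\mathbb R^p$ have pseudo-dimension $O(k^4p^2)$, by Fact 3. If the density is at least $\tau$ on the data, we may take $\eta=3\tau/4$. For $K\ge k^4p^2/\epsilon^2$ the cost is
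$$O\!\left(\frac{k^2p}{\tau\epsilon\sqrt K}\right),$$
with no separation or initialization condition. When $\tau$ is of order $1/K$, this grows like $\sqrt K$, while the bound stated in [1] grows like $K^2$. Our coefficient of $\xi$ is larger than the one in [1].

## 6 Conclusion and open problems

For bounded frequencies, the duplication dimension decides which assumptions allow sublinear sampling and what that sampling costs. Several questions remain.

- Our algorithms search over large classes. Which natural assumptions allow the same number of reads in polynomial time?
- What is the cost exactly at the two thresholds of Theorem 2?
- What changes when duplicates among the records read are recognized with errors?
- How many reads are needed to verify an assumption? This question from [1] is not addressed here.

# Appendix

For nonzero nonnegative vectors $u,v$, the triangle inequality gives
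$$d_{TV}\left(\frac u{\|u\|_1},\frac v{\|v\|_1}\right)\le\frac{\|u-v\|_1}{\|u\|_1}.\tag{1}$$
In every lower bound, the records are placed in uniformly random order. Adaptive reading of new positions is then the same as sampling without replacement.

## A Sampling under an arbitrary assumption

### A.1 Calibration gives the optimal error

**Lemma 5.** *Let finitely many positive numbers $r_e$ be divided into groups. Suppose each group satisfies $\sum r_e^2=\sum r_e$ and $\max r_e\le R\min r_e$. Then the distribution proportional to $(r_e)$ is within $\frac{\sqrt R-1}{\sqrt R+1}$ of uniform.*

Numbers from different groups can have a ratio close to $R^2$. The bound is nevertheless the same as for a single group.

*Proof.* The mean $\bar r$ equals the mean of the squares, so $\bar r\le1$. Let $A=\{e:r_e<\bar r\}$ and let $B$ be its complement. We may assume $A\ne\emptyset$. Let $u$ and $v$ be the means over $A$ and $B$, and put $w=Ru$. We show that $v\le w$.

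Every $e\in A$ has $r_e<1$, so its group contains a number greater than $1$. Hence $r_e>1/R$, and therefore $w>1$.

For a group with minimum $t$, put $\theta=\min\{w-1,\ 1-u/t\}$. We claim that every $r$ in the group satisfies
$$(w-1)(r-w)\le\theta\, r(r-1).\tag{2}$$
There are two cases.

- If $r\le1$ or $\theta=w-1$, the right side is at least $(w-1)r(r-1)$. Also $r(r-1)\ge r-1\ge r-w$.
- Otherwise $r>1$ and $\theta=1-w/(Rt)\ge1-w/r$. The right side is then at least $(r-w)(r-1)=(w-1)(r-w)+(r-w)^2$.

Write $\theta_e$ for the multiplier of the group of $e$. The hypothesis gives $\sum_e\theta_er_e(r_e-1)=0$. Also $\theta_e\le1-u/r_e$. Summing (2) over $B$,
$$(w-1)\sum_B(r_e-w)\le\sum_A\theta_er_e(1-r_e)\le\sum_A(r_e-u)(1-r_e)=-\sum_A(r_e-u)^2\le0.$$
Thus $v\le Ru$. If $A$ holds a fraction $p$ of the indices, the distance to uniform is
$$p-\frac{pu}{pu+(1-p)v}\le p-\frac p{p+(1-p)R}.$$
The right side is largest at $p=\sqrt R/(1+\sqrt R)$, where it equals $\frac{\sqrt R-1}{\sqrt R+1}$. ∎

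### A.2 Candidate windows

**Lemma 6.** *Let $X$ obey $\mathcal A$, let $d=d_{\mathcal A}(\epsilon)<\infty$, and let $k=\lceil D^2d/\alpha^2\rceil$. From the attributes of $k$ independent random records one can build a set $\mathcal H$ of at most $D^k$ maps $Z\to[D]$ with the following property. With probability at least $1-\alpha$, some $h\in\mathcal H$ satisfies $h(z_e)\le f_e\le Rh(z_e)$ on all but an $\alpha$ fraction of the records.*

*Proof.* Call a pair $a<b$ *far* if $b/a>R$. Since $\epsilon$ is non-critical, this means $\epsilon_{ab}>\epsilon$, so $d_{ab}\le d$.

Fix a far pair. For finite $Y\subseteq Z$, let $V(Y)$ consist of the maps $Y\to\{a,b\}$ whose graphs are in $\mathcal A$. Its VC-dimension is at most $d$. Fix an orientation of each $V(Y)$ as in Fact 1.

Suppose first that the frequencies of the $k$ records are known. Keep the sampled types whose frequency is $a$ or $b$. Given $z\in Z$, let $Y$ consist of their attributes and $z$. At most two members of $V(Y)$ agree with the kept types. We predict a value at $z$ as follows.

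- If there is one such member, use its value.
- If there are two, they form an edge, and we use the value of its head.
- If there are none, predict $a$.

The other element of $\{a,b\}$ is *eliminated* at $z$.

Now take any $k+1$ types occurring in $X$, and predict each from the other $k$. The true frequency $f_i$ can be eliminated only if $f_i\in\{a,b\}$. For all such $i$ the set $Y$ is the same, and the true frequencies define one member $\sigma\in V(Y)$. This map is well defined because $d_{ab}<\infty$.

If $f_i$ is eliminated, then $z_i$ occurs only once among the kept types, and $\sigma$ has an outgoing edge in direction $z_i$. So this happens for at most $d$ indices. By exchangeability, the frequency of a fresh random record is eliminated with probability at most $d/(k+1)$.

Do this for all far pairs. Let $h(z)$ be the least value not eliminated at $z$, or $1$ if there is none. No far pair survives intact, so every surviving value lies in $[h(z),Rh(z)]$. The expected fraction of records outside their window is thus at most $D^2d/(k+1)\le\alpha^2$. By Markov's inequality, it exceeds $\alpha$ with probability at most $\alpha$.

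Finally, let $\mathcal H$ contain the maps obtained from all $D^k$ guesses of the sampled frequencies. One guess is correct. ∎

### A.3 Proof of the upper bound in Theorem 1

If $d_{\mathcal A}(\epsilon)\ge n$, read everything. Otherwise $d=d_{\mathcal A}(\epsilon)$, and it suffices to prove the bound with $n=|X|$. Implied constants depend only on $D$ and $\epsilon$. Choose $\alpha$ so that
$$\epsilon_R+(D^2+5D+3)\alpha\le\epsilon.$$
If $q>1$, reading everything is again within the bound. So assume $q\le1$.

*The estimates are accurate.* Write $\langle y\rangle=\frac1n\sum_ef_ey_e$ for an average over records. Condition on everything before a given round. The counts $N_e\sim\mathrm{Bin}(f_e,q)$ are independent.

The bracket in $S(\varphi)$ has mean $f_e(f_e-\mu(z_e))$. Its absolute value is $O(q^{-2})$. Its second moment is also $O(q^{-2})$, because $\Pr[N_e\ge2]\le D^2q^2$. Bernstein's inequality gives
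$$\Pr\big[\,|S(\varphi)-\langle\varphi(f-\mu)\rangle|>\alpha\,\big]\le2e^{-\Omega(q^2n)}.$$
There are $O(1)$ rounds, with at most $|\mathcal H|2^{D|G|}=e^{O(d+1)}$ tests in each. For large $C_1$, all estimates are within $\alpha$ with probability at least $1-\alpha$. Assume this event and the event of Lemma 6.

*The loop ends with a calibrated $\mu$.* An update has $\langle\varphi(f-\mu)\rangle>\alpha$. It lowers $\langle(f-\mu)^2\rangle$ by at least $2\alpha^2-\alpha^2=\alpha^2$, and clipping can only lower it further. This quantity starts at no more than $(D-1)^2$, so some round makes no update.

In that round, $\langle\varphi(f-\mu)\rangle\le3\alpha$ for every test. Let $h$ be the good map from Lemma 6. Divide $E$ into cells according to $(h(z_e),\mu(z_e))$. Choosing the sign $\psi$ separately in each cell gives
$$\sum_{\text{cells}}\Big|\sum_{e\in\text{cell}}f_e(f_e-\mu(z_e))\Big|\le3\alpha n.$$

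*The output is nearly uniform.* Let $E'$ be the set of entities inside their windows. Call the nonempty intersections of the cells with $E'$ *groups*. The entities outside $E'$ hold at most $\alpha n$ records. So the sum above, taken over groups, is at most $(D+3)\alpha n$.

In each group put $\mu^*=\sum f_e^2/\sum f_e$ and $r_e=f_e/\mu^*$. These numbers satisfy the hypotheses of Lemma 5. Since $\mu,\mu^*\ge1$, within a group we have
$$\sum\Big|\frac{f_e}\mu-r_e\Big|=\frac{|\mu^*-\mu|}{\mu\mu^*}\sum f_e\le\Big|\sum f_e(f_e-\mu)\Big|.$$
Setting $r_e=0$ outside $E'$, we obtain $\|f/\mu-r\|_1\le(D+4)\alpha n$.

The law $\mathcal P$ is proportional to $f/\mu$, and $\|f/\mu\|_1\ge n/D$. Also $|E\setminus E'|/|E|\le D\alpha$. By (1) and Lemma 5,
$$d_{TV}(\mathcal P,\mathcal T_X)\le D(D+4)\alpha+\epsilon_R+D\alpha.$$

The expected number of reads is at most $k+O(qn)+D=O(\sqrt{(d+1)n})$. Stop after $1/\alpha$ times this many reads, and output any record read. This truncation and the two failure events add at most $3\alpha$ to the error. ∎

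### A.4 Proof of the lower bound in Theorem 1

A sampler could concentrate its output on the few attributes about which it happens to learn a lot. We therefore build an instance in which no observation, however rare, makes any cell noticeably more likely to have low frequency.

Choose $a<b$ with $\epsilon_{ab}>\epsilon$, and $z_1,\dots,z_d$ for which all of $\{a,b\}^d$ is admissible. Here implied constants depend only on $D$. Take $\alpha$ small in terms of $D$ and $\epsilon_{ab}-\epsilon$, and then $d$ large in terms of $\alpha$ and $D$. Put
$$q=\alpha^3\sqrt{d/n},\qquad s=d-2,\qquad\nu=\frac{(1-\alpha)n}s,\qquad\theta=\frac{\sqrt a}{\sqrt a+\sqrt b}.$$
Then $q\le\alpha^3$, $\nu q^2\le2\alpha^6$ and $1-2\theta=\epsilon_{ab}$. We show that $qn/4$ reads do not suffice.

*The instance.* Independently for each $i\le s$, cell $i$ is *light* with probability $\theta$ and *heavy* otherwise.

- A light cell has $\mathrm{Poisson}(\nu/a)$ entities of type $(z_i,a)$.
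- A heavy cell has $\mathrm{Poisson}(\nu(1-q)^{a-b}/b)$ entities of type $(z_i,b)$.

Let $K_a,K_b$ be the numbers of light and heavy entities, and let $M=aK_a+bK_b$. Then
$$\mathbb EM=(1-\alpha)n(1+O(q)),\qquad\operatorname{Var}M=O(s\nu+s\nu^2q^2)=O(n).$$
Both $K_a$ and $K_b$ have mean $\Theta(n)$ and variance $O(n^2/d)$. Moreover $\mathbb EK_a/\mathbb E(K_a+K_b)=1-\theta-O(q)$. By Chebyshev's inequality, the event
$$\Gamma=\Big\{\tfrac12\alpha n\le n-M\le2\alpha n,\quad\frac{K_a}{K_a+K_b}\ge1-\theta-\alpha\Big\}$$
has probability at least $1-\alpha$.

On $\Gamma$ we pad the dataset so that its size reveals nothing. Add fewer than $a$ entities of type $(z_d,b)$ to make the number of records divisible by $a$. Then add $P$ entities of type $(z_{d-1},a)$ to bring the size to $a\lfloor n/a\rfloor$.

The resulting dataset obeys $\mathcal A$. The padding is an $O(\alpha)$ fraction of its entities, so
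$$\mathcal T_X(\text{light cells})\ge1-\theta-O(\alpha).\tag{3}$$

*The padding reveals little.* Reveal each record independently with probability $q$, together with its cell. Since $qn\ge\alpha^3d$ is large, at least $qn/4$ records are revealed with probability at least $1-\alpha$. Presenting them in random order simulates the sampler.

The padding entities of frequency $b$ are met with probability $O(q)$. The number of other padding entities met is $\mathrm{Bin}(P,\pi)$, where $\pi=1-(1-q)^a=O(q)$. Given this number, their counts have a law that does not depend on $P$.

By unimodality, the distance between $\mathrm{Bin}(j,\pi)$ and $\mathrm{Bin}(j+1,\pi)$ is $\pi$ times the largest atom of $\mathrm{Bin}(j,\pi)$. This is $O(\sqrt{\pi/j})$.

Let $P_0=\lfloor(n-\mathbb EM)/a\rfloor$. On $\Gamma$, both $P$ and $P_0$ are $\Omega(\alpha n)$, and $|P-P_0|\le|M-\mathbb EM|+O(1)$. Replace the observed padding by an independent simulation with $P_0$ entities of frequency $a$. This changes the probability of any event within $\Gamma$ by at most
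$$O(q)+O\big(\sqrt n\cdot\sqrt{q/(\alpha n)}\big)=O(\alpha).$$
The modified procedure uses only the observations from the $s$ cells and independent randomness. We extend it arbitrarily to observations that cannot occur on $\Gamma$, and analyse it without conditioning on $\Gamma$.

*No cell looks light.* Given whether a cell is light or heavy, the numbers of its entities seen exactly $j$ times, for $j\ge1$, are independent Poisson variables. Their means are
$$\lambda_j^{\rm light}=\frac\nu j\binom{a-1}{j-1}q^j(1-q)^{a-j},\qquad\lambda_j^{\rm heavy}=\frac\nu j\binom{b-1}{j-1}q^j(1-q)^{a-j}.$$
These agree at $j=1$, and $\lambda_j^{\rm light}\le\lambda_j^{\rm heavy}$ for every $j$. So for every observation, the likelihood ratio of light to heavy is at most
$$\exp\Big(\sum_{j\ge2}\lambda_j^{\rm heavy}\Big)=e^{O(\nu q^2)}\le1+\alpha.$$
The cells are independent. Hence every cell has posterior probability at most $\theta(1+\alpha)$ of being light, whatever is observed.

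It follows that the probability that $\Gamma$ holds and the original sampler outputs from a light cell is at most $\theta+O(\alpha)$. By (3), on some dataset its error is at least $1-2\theta-O(\alpha)=\epsilon_{ab}-O(\alpha)>\epsilon$. ∎

## B The three possible costs

*Proof of Theorem 2.* The cost is nonincreasing in $\epsilon$.

If $\epsilon<\epsilon_{\rm lin}$, apply Theorem 1 at a non-critical accuracy between the two. The dimension there is infinite, so the cost is $\Theta(n)$. If $\epsilon>\epsilon_{\rm lin}$, the same choice gives a finite dimension, so the cost is $O(\sqrt n)$.

Suppose $\epsilon>\epsilon_{\rm const}$. Read $k$ independent random records, and choose among them using an optimal $Q$ for their attributes. Their true frequency vector $f$ is admissible, so $d_{TV}(Q,p_f)\le\epsilon_{\rm const}$.

It remains to bound the error of choosing according to $p_f$. Put $w_i=1/f_i$ and $\bar w=\mathbb Ew_i=|E|/|X|\ge1/D$. For $A\subseteq E$, let $w(A)$ be the total weight of the sampled records whose entity is in $A$. Then $\mathcal T_X(A)=\mathbb E\,w(A)/(k\bar w)$, and
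$$\mathbb E\left|\frac{w(A)}{w(E)}-\frac{w(A)}{k\bar w}\right|\le\mathbb E\left|1-\frac{w(E)}{k\bar w}\right|\le\frac D{\sqrt k}.$$
So $k=\lceil D^2/(\epsilon-\epsilon_{\rm const})^2\rceil$ reads suffice.

Finally, suppose $\epsilon<\epsilon_{\rm const}$. Fix $z_1,\dots,z_k$ whose min–max value $\rho$ exceeds $\epsilon$. Let $\ell$ be the largest multiple of $D!$ with $k\ell\le n$. For each admissible $f$, form a dataset whose $i$th cell has $\ell/f_i$ entities of type $(z_i,f_i)$. Every cell has $\ell$ records, and the cell of a uniform entity has law $p_f$.

Run a sampler with $m$ reads, but tell it that all records read belong to different entities. The law $Q$ of its output cell then does not depend on $f$. So $d_{TV}(Q,p_f)\ge\rho$ for some admissible $f$. The real run differs from this one with probability at most $m^2D/(k\ell)$. Hence $m^2\ge(\rho-\epsilon)k\ell/D=\Omega(n)$. ∎

## C Sampling under a model of the frequencies

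### C.1 Proof of Theorem 3

Implied constants are universal. The variables $N_e,N'_e$ are independent and Poisson with mean $x_e=m\cdot prob(e)$.

Let $F$ witness the $(\mathcal F,\xi)$ property, and put $g=\max(mF,\lambda)\in\mathcal G$. On $E$ we have $mF(z_e)\ge m\eta/(1+\xi)\ge\lambda$. Thus $r_e=x_e/g_e$ lies in $[1-\xi,1+\xi]$.

For $h\in\mathcal G$ put $L_e(h)=|g_e/h_e-1|$ and $s_e(h)=\operatorname{sgn}(g_e-h_e)$. Expanding the definition of $T$ gives
$$T(g,h)=\sum_e\big(U_eL_e(h)+V_es_e(h)\big),\qquad U_e=\frac{N_e}{g_e}\Big(\frac{N'_e}{g_e}-\frac12\Big),\quad V_e=\frac{N_e}{g_e}\Big(\frac{N'_e}{g_e}-1\Big).$$
Here $\mathbb EU_e=r_e(r_e-\frac12)\ge\frac3{16}$ and $|\mathbb EV_e|=r_e|r_e-1|\le2\xi$.

Put $\Delta_e=U_e-\mathbb EU_e$. A $\mathrm{Poisson}(x)$ variable has variance $x$ and fourth central moment $x+3x^2$. Therefore
$$\mathbb E\Delta_e^2+\operatorname{Var}V_e=O(g_e^{-1}+g_e^{-2}),\qquad\mathbb E\Delta_e^4=O(g_e^{-2})\ \text{ when }g_e\ge1.$$

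*Removing the dependence on heavy entities.* We claim that there are centred variables $Y_e$, each a function of $(N_e,N'_e)$, with
$$U_e\ge\tfrac1{16}-Y_e,\qquad\mathbb EY_e^2=O(g_e^{-2}).\tag{4}$$
If $g_e\ge1$ and $\mathbb E\Delta_e^2\le\frac1{64}$, take $Y_e=4(\Delta_e^2-\mathbb E\Delta_e^2)$ and use $\Delta_e\ge-\frac1{16}-4\Delta_e^2$. Otherwise $g_e=O(1)$, and $Y_e=-\Delta_e$ works.

Consequently, for all $h\in\mathcal G$,
$$T(g,h)\ge\frac1{16}\sum_eL_e(h)-2\xi|E|-W,\tag{5}$$
where
$$W=\sup_h\Big|\sum_eY_eL_e(h)\Big|+\sup_h\Big|\sum_e(V_e-\mathbb EV_e)s_e(h)\Big|.$$

*Bounding $W$.* For any fixed thresholds $t_e$, the sets $\{e:h_e>t_e\}$ with $h\in\mathcal G$ have VC-dimension at most $d$. The same holds with $\ge$, by perturbing the thresholds, and hence with $<$.

Since $g_e,h_e\ge\lambda$, we have $L_e(h)\le g_e/\lambda$. So
$$L_e(h)=\frac{g_e}\lambda\int_0^1\mathbf 1\{L_e(h)>tg_e/\lambda\}\,dt.$$
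For each $t$, the indicator equals $\mathbf 1\{h_e<t'_e\}+\mathbf 1\{h_e>t''_e\}$ for thresholds that do not depend on $h$, possibly with $t''_e=\infty$. Similarly, $s_e(h)$ is a difference of two such indicators.

Apply Fact 2 to the variables $Y_eg_e/\lambda$, whose second moments are $O(\lambda^{-2})$ by (4), and to the variables $V_e-\mathbb EV_e$. This gives
$$\mathbb EW=O\big(\sqrt{d|E|}\,(\lambda^{-1}+\lambda^{-1/2})\big).$$
By the choice of $m$, and since $|E|\ge K$, we have $\mathbb EW\le\epsilon|E|/60$ for large $C$.

*The selected function is accurate.* The statistic $T$ is antisymmetric, so (5) gives $\sup_uT(u,g)\le2\xi|E|+W$. By the choice of $\hat h$,
$$T(g,\hat h)\le2\xi|E|+W+\epsilon|E|/60.$$
Combine this with (5) and with $|x_e/\hat h_e-1|\le\frac54L_e(\hat h)+\xi$. We obtain
$$B:=\frac1{|E|}\sum_e\Big|\frac{x_e}{\hat h_e}-1\Big|\le81\xi+\frac{40W}{|E|}+\frac\epsilon3.$$
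Thus $\mathbb EB\le\epsilon+81\xi$. The law $\mathcal P$ is proportional to $x_e/\hat h_e$, so (1) gives $d_{TV}(\mathcal P,\mathcal T_X)\le B$.

*Truncation.* Since $\eta K\le1$, we have $m\ge C/\epsilon$. So the first stage exceeds $4m$ reads with probability $O(\epsilon)$.

A trial in the second stage accepts with probability $\frac\eta2\sum_ex_e/\hat h_e\ge\frac12\eta|E|(1-B)$. The event $B>\frac12$ has probability $O(\epsilon+\xi)$. Outside this event, $m$ trials all fail with probability at most $e^{-m\eta K/4}=O(\epsilon)$. ∎

### C.2 Proof of Theorem 4

Choose a rational $\gamma\in[20\epsilon,21\epsilon]$. Put $J=2^{\lfloor d/2\rfloor}$ and $\lambda=\sqrt{d/K}/(4\gamma)$. Then $\gamma\le\frac12$ and $\lambda\le\frac14$.

*The class.* Let $Z=\{0,1\}^J\cup\{*\}$. Let $\mathcal F$ consist of the positive multiples of the functions
$$F_j(z)=1+\gamma z_j,\qquad F_j(*)=\lfloor1/\eta\rfloor-2K,\qquad j\in[J].$$
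On $s$ points $(z,t)$, the multiples of one function give at most $s+1$ patterns. Shattering therefore requires $2^s\le J(s+1)$. This forces $s\le d$, since $d$ is large.

*The instance.* Define $\theta$ by $\theta/(1-\theta)=e^{\lambda\gamma}/(1+\gamma)$. This ratio is at most $e^{-\gamma/2}$, so $\theta\le\frac12-\frac\gamma{10}$.

Choose $j\in[J]$ uniformly. Take one entity with attribute $*$, and $K$ ordinary entities with independent attribute bits. Bit $j$ equals $1$ with probability $\theta$, and all other bits are fair. Call an ordinary entity *light* if its bit $j$ is $0$.

Let $prob(e)$ be proportional to $F_j(z_e)$. Every weight is at least $1$, and the total lies in $[1/(2\eta),1/\eta]$. So the instance is $\eta$-balanced. Also
$$\mathbb E\,\mathcal T_X(\text{light})\ge\tfrac12+\tfrac\gamma{10}-\tfrac1K.\tag{6}$$

There are finitely many instances, all with rational probabilities. Realize them with one common, sufficiently large number of records. Then $m\le\lambda/(4\eta)$ reads are within distance $1/K$ of $m$ independent draws from $prob$.

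Independent counts $N_e\sim\mathrm{Poisson}(\lambda F_j(z_e))$ supply these draws unless their total is less than $m$. This has probability at most $e^{-\lambda/(16\eta)}\le e^{-\lambda K/4}\le1/K$. So it suffices to study a sampler that is given these counts and the attributes of the entities seen.

*No entity looks light.* Condition on the counts, which are independent of $j$. Let $S$ be the set of ordinary entities seen. If $S$ is empty, the output is not light.

For $e\in S$, the conditional odds that bit $j$ equals $1$ are $(1+\gamma)^{N_e-1}$. Its probability is thus $(1+\beta_e)/2$, where
$$0\le\beta_e=\tanh\big(\tfrac12(N_e-1)\ln(1+\gamma)\big)\le\tfrac12(N_e-1)\gamma.$$
Let $Q$ be the law under which all attribute bits of $S$ are independent and fair. Given $j$, the true law has density $\Lambda_j=\prod_{e\in S}(1+\beta_e(2z_{e,j}-1))$ with respect to $Q$. The probability of outputting a light entity is therefore at most
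$$\mathbb E_Q\max_{e\in S}A_e,\qquad\text{where } A_e=\frac1J\sum_{j=1}^J\Lambda_j\mathbf 1\{z_{e,j}=0\}.$$

Under $Q$ the $J$ summands are independent. So $A_e$ has mean $(1-\beta_e)/2\le\frac12$ and variance at most $\Pi/J$, where $\Pi=\prod_{e\in S}(1+\beta_e^2)$. Bounding the largest deviation by the square root of the sum of squared deviations gives
$$\mathbb E_Q\max_eA_e\le\tfrac12+\sqrt{K\Pi/J}.$$

Now average over the counts, which are independent across entities. For $N_e\ge1$ we have $(N_e-1)^2\le N_e(N_e-1)$, and $\mathbb E N_e(N_e-1)\le4\lambda^2$. Hence $\mathbb E\Pi\le e^{K\gamma^2\lambda^2}=e^{d/16}$. Since $d\ge C\log K$, Jensen's inequality gives $\mathbb E\sqrt{K\Pi/J}\le1/K$.

The original sampler thus outputs a light entity with probability at most $\frac12+\frac3K$. By (6), its error on some instance is at least $2\epsilon-4/K$. This exceeds $\epsilon$, because $K\ge\epsilon^{-2}$. So more than $\lambda/(4\eta)\ge\sqrt{d/K}/(336\,\epsilon\eta)$ reads are needed. ∎

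## D Classical theorems and results

**Fact 1** [12]. Let $Y$ be finite and let $V\subseteq\{0,1\}^Y$ have VC-dimension at most $d$. The graph joining members of $V$ that differ in exactly one coordinate has an orientation with all out-degrees at most $d$.

**Fact 2** [18, Chapters 2.2, 2.3, 2.6]. Let $\mathcal C$ be a family of subsets of a finite set, of VC-dimension at most $d$, where $d\ge1$. For independent centred variables $\zeta_e$,
$$\mathbb E\sup_{A\in\mathcal C}\Big|\sum_{e\in A}\zeta_e\Big|=O\Big(\sqrt{d\textstyle\sum_e\mathbb E\zeta_e^2}\Big).$$
This is symmetrization followed by Dudley's inequality and the VC entropy bound, applied to the measure proportional to $\zeta_e^2$.

**Fact 3** (Karpinski and Macintyre; see [19, Theorem 8.14]). Suppose a class of Boolean functions with $w$ real parameters is computed by $t$ arithmetic operations, comparisons and exponentials, of which at most $k\ge1$ are exponentials. Then its VC-dimension is $O(w^2k^2+wkt)$.
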